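# A Two-Thirds Law for the Generalization of On-Average Stable Randomized Learning Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exponential bounds for on-average stable randomized algorithms control the generalization error only after it has been averaged over the algorithm's random bits, so errors of opposite signs may cancel. We determine the price of moving the absolute value inside that average. Suppose that replacing one of $N$ training points changes the expectation of every $1$-Lipschitz, $[0,1]$-valued function of the output by at most $\gamma$. This is the usual notion of $1$-Wasserstein stability. In Euclidean space of any dimension, we show that a single run has generalization error
$$\mathcal O\big((\gamma/\delta)^{2/3}+\sqrt{\log(1/\delta)/N}\big)$$
with probability $1-\delta$. The bound is optimal up to a constant in all three parameters, even for convex losses. More generally, the optimal exponent is $r/(r+1)$ in $\ell_r$ for $1\le r\le2$, and $2/(2+\alpha)$ for $\alpha$-Hölder losses. We also prove exponential bounds over the data for the expected absolute error, and apply the results to confidence-boosting and non-convex SGD.

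## 1 Introduction

A randomized algorithm $A$ receives a sample $S=(Z_1,\dots,Z_N)\sim\mathcal D^N$ and returns a model $A(S)$ in a metric space $(\mathcal W,d)$. The loss $\ell(w;z)$ takes values in $[0,M]$ and is $G$-Lipschitz in $w$. We write
$$R(w)=\mathbb E_Z\,\ell(w;Z),\qquad R_S(w)=\frac1N\sum_{i=1}^N\ell(w;Z_i),\qquad \mathrm{gen}=R(A(S))-R_S(A(S)).$$
Our running example is stochastic gradient descent (SGD),
$$w_t=\Pi_{\mathcal W}\big(w_{t-1}-\eta_t\nabla\ell(w_{t-1};Z_{i_t})\big),\tag{1.1}$$
where the indices $i_t$ are independent and uniform on $[N]$. Stability analyses of such methods typically bound $|\mathbb E\,\mathrm{gen}|$, whereas a user who trains once needs a bound on $|\mathrm{gen}|$.

### 1.1 Prior Results

Write $S\doteq S'$ when two samples differ in at most one entry. The algorithm has *on-average uniform stability* $\gamma$ if $|\mathbb E_A\ell(A(S);z)-\mathbb E_A\ell(A(S');z)|\le\gamma$ for all $S\doteq S'$ and all $z$. In that case, with probability $1-\delta$ over $S$,
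$$|\mathbb E_A\,\mathrm{gen}|\lesssim\gamma\log(1/\delta)+M\sqrt{\log(1/\delta)/N}.\tag{1.2}$$
Feldman and Vondrák (2019) and Bousquet et al. (2020) proved this up to logarithmic factors in $N$. Nguyen-Cung and Nguyen (2026) removed those factors, and the result is sharp (see also Dewasurendra, 2026).

Yuan and Li (2022, 2023) pointed out that (1.2) does not control an individual run. They assumed instead that two runs *with the same random bits* have losses within $\gamma_{L_2}$ in root mean square, and obtained
$$\mathbb E|\mathrm{gen}|\lesssim\gamma_{L_2}+M/\sqrt N.\tag{1.3}$$
A subbagging procedure then turns this first moment bound into an exponential one.

Some additional assumption is unavoidable. An algorithm that memorizes the labels and multiplies them all by one random sign can have $\gamma=0$ and $|\mathrm{gen}|\asymp M$. The standard analyses, however, already supply an additional assumption: they prove on-average uniform stability for *all* bounded $G$-Lipschitz losses at once (Hardt et al., 2016; Raginsky et al., 2016; Zhu et al., 2023). This is stability in the $1$-Wasserstein distance. It depends only on the law of the output, and its parameter can be far smaller than $\gamma_{L_2}$.

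Under this assumption, the second moment argument of Bousquet and Elisseeff (2002) and Elisseeff et al. (2005) applies to products of losses. It gives
$$\mathbb E|\mathrm{gen}|\lesssim\sqrt{M\gamma}+M/\sqrt N.\tag{1.4}$$
We know of no better dimension-free bound under $1$-Wasserstein stability.

**Open problem.** If an algorithm is on-average stable for all Lipschitz losses, can the absolute value in (1.2) be moved inside the expectation? Is the correct dependence on $\gamma$ linear, as in (1.3), or a square root, as in (1.4)?

### 1.2 Overview of Our Results

In Euclidean space the correct exponent is $2/3$. We state the results here for $M=1$.

- *A single run.* With probability $1-\delta$ over the data and the algorithm,
$$|\mathrm{gen}|\lesssim(\gamma/\delta)^{2/3}+\sqrt{\log(1/\delta)/N}.$$
Stability is needed only on average over the data (Theorem 1).
- *The absolute value inside.* Under the uniform condition, with probability $1-\delta$ over $S$,
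$$\mathbb E_A|\mathrm{gen}|\lesssim(\gamma\log(1/\delta))^{2/3}+\sqrt{\log(1/\delta)/N}.$$
The algorithm is unchanged and trains on the entire sample (Theorem 2).
- *Optimality.* The single-run bound is attained for every $N$, $\gamma$ and $\delta\le1/4$ (Theorem 3). Thus Wasserstein stability guarantees the rate $N^{-1/2}$ exactly when $\gamma\lesssim N^{-3/4}$.
- *Other geometries.* All three statements hold with exponent $r/(r+1)$ whenever $d^r$ is a squared Hilbert distance. This covers $\ell_r$ for $1\le r\le2$, as well as Hölder losses.

The exponent has a geometric explanation. Lipschitz continuity allows the error to change by $s$ over a distance $s$. For a smooth Euclidean loss, the relevant distance turns out to be $\sqrt s$. Sustaining an error of size $s$ requires the output to cross this distance with probability about $s$ per replaced point, which costs $\gamma\approx s^{3/2}$.

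## 2 Generalization Bounds under Wasserstein Stability

### 2.1 Preliminaries and a Key Lemma

**Notation.** The space $\mathcal W$ is separable, and losses are jointly measurable. The sample $S^{(i)}$ is $S$ with $Z_i$ replaced by an independent copy $Z_i'$. For a bounded scalar or Hilbert-valued function $f$, which may depend on the sample, put
$$\mathrm{gen}_f(S,w)=\mathbb E_Zf(S,w;Z)-\frac1N\sum_{i=1}^Nf(S,w;Z_i).$$

**Definition 1** (Wasserstein stability). Let $\mathcal L$ be the class of $G$-Lipschitz functions $\mathcal W\to[0,M]$, and set
$$\mathsf D(S,S')=\sup_{f\in\mathcal L}\big|\mathbb E_Af(A(S))-\mathbb E_Af(A(S'))\big|.$$
The average and uniform stability parameters of $A$ are
$$\gamma_N=\frac1N\sum_{i=1}^N\mathbb E\,\mathsf D(S,S^{(i)}),\qquad \gamma_{u,N}=\sup_{S\doteq S'}\mathsf D(S,S').$$

Clearly $\gamma_N\le\gamma_{u,N}$. By duality, $\mathsf D$ is the $1$-Wasserstein distance for the cost $\min\{Gd,M\}$. We use only the fact that any coupling of the two outputs bounds $\mathsf D$ by its expected cost.

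**Definition 2.** For $r\ge1$, the space $\mathcal W$ has *$r$-negative type* if some map $\Phi$ into a Hilbert space $\mathcal H$ satisfies $\|\Phi(w)-\Phi(w')\|^2=d(w,w')^r$. We write
$$\theta=\frac r{r+1}.$$

Euclidean space has $2$-negative type. For $1\le r\le2$, the space $\ell_r$ has $r$-negative type (Schoenberg, 1938). For $\alpha$-Hölder losses on Euclidean space, take $d(w,w')=\|w-w'\|^\alpha$ and $r=2/\alpha$. Constants hidden by $\lesssim$ depend only on $r$.

**Definition 3.** A function $g:\mathcal W\times\mathcal Z\to[-1,1]$ is *regular at scale* $\rho\in(0,1]$ if there is $a:\mathcal W\times\mathcal Z\to\mathcal H$ with $\|a\|\le1$ such that, for all $w,w',z$,
$$\|a(w';z)-a(w;z)\|\le\|v\|,\qquad |g(w';z)-g(w;z)-\langle a(w;z),v\rangle|\le\|v\|^2,$$
where $v=\rho^{-r/2}(\Phi(w')-\Phi(w))$.

Every bounded Lipschitz loss is a geometrically weighted sum of regular functions (Lemma 2). Our key lemma bounds the generalization error of a regular function throughout a ball by the generalization error of another function at the center.

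**Lemma 1.** Let $g$ be regular at scale $\rho$, let $s\in(0,1]$, and put $h=\rho s^{1/r}$. There is a function $m(S,w;z)\in[-3,3]$ such that:

(a) $m$ is $(6/h)$-Lipschitz in $w$, and changes by at most $2/N$ when one entry of $S$ is replaced;

(b) $\mathrm{gen}_g(S,w')\le\mathrm{gen}_m(S,w)+15s$ whenever $d(w,w')\le h$.

**Remark 1.** For $r=2$ and $\rho=1$, the ball has radius $\sqrt s$ while the slack is only $\mathcal O(s)$. The reason is that the squared generalization error of the gradient is itself the generalization error of a scalar, sample-dependent loss. See Appendix B.1.

### 2.2 Main Results

In this subsection, $\mathcal W$ has $r$-negative type and $\delta\in(0,1/3]$.

**Theorem 1.** With probability at least $1-\delta$ over $S$ and $A$,
$$|\mathrm{gen}|\lesssim M^{1-\theta}\Big(\frac{\gamma_N}{\delta}\Big)^\theta+M\sqrt{\frac{\log(1/\delta)}N}.$$
Consequently, $\mathbb E|\mathrm{gen}|\lesssim M^{1-\theta}\gamma_N^\theta+M/\sqrt N$.

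*Proof in sketch.* For each regular piece of the loss, we construct a $(1/h)$-Lipschitz weight $\varphi$ that detects a large generalization error within distance $h$. By Lemma 1, $\mathrm{gen}_m$ is large wherever $\varphi$ is appreciable. On the other hand, $\varphi m$ is a bounded Lipschitz function of the output, so stability controls its expected generalization error. Comparing the two estimates bounds $\mathbb E\varphi$. The full proof is in Appendix B.2.

**Theorem 2.** With probability at least $1-\delta$ over $S$,
$$\mathbb E_A|\mathrm{gen}|\lesssim M^{1-\theta}\big(\gamma_{u,N}\log(1/\delta)\big)^\theta+M\sqrt{\frac{\log(1/\delta)}N}.$$

**Remark 2.** For every $r>1$, the exponent improves on (1.4). Unlike (1.3) and its exponential refinements (Yuan and Li, 2023; Nguyen-Cung and Nguyen, 2026), these theorems require neither mean-square stability nor common random bits.

The polynomial dependence on $1/\delta$ in Theorem 1 can be removed by the subbagging procedure of Yuan and Li (2022). Split $S$ into $K$ equal blocks $S_k$ and compute independent outputs $W_k=A(S_k)$. Return the $W_{k^*}$ that minimizes $|R_{S\setminus S_k}(W_k)-R_{S_k}(W_k)|$.

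**Corollary 1.** Suppose $K=\lceil\log(2/\delta)\rceil$ divides $N$. With probability at least $1-\delta$ over the data and all runs,
$$|R(W_{k^*})-R_{S_{k^*}}(W_{k^*})|\lesssim M^{1-\theta}\gamma_{N/K}^\theta+M\sqrt{\log(1/\delta)/N}.$$
The same holds with $R_S$ in place of $R_{S_{k^*}}$, and then the first term can be divided by $K$.

Theorem 2 and Corollary 1 are proved in Appendices B.3 and B.4.

### 2.3 On Lower Bounds

**Theorem 3.** Let $r\ge1$, $N\ge1$, $\gamma\in(0,M]$ and $\delta\in(0,1/4]$. There are a finite set $\mathcal W\subset\ell_r$ of $r$-negative type, a $G$-Lipschitz loss in $[0,M]$, a distribution and an algorithm with $\gamma_{u,N}\le\gamma$ such that, with probability at least $\delta$,
$$|\mathrm{gen}|\gtrsim\min\Big\{M,\ M^{1-\theta}\Big(\frac\gamma\delta\Big)^\theta+M\sqrt{\frac{\log(1/\delta)}N}\Big\}.$$
For $r=2$, one may instead take $\mathcal W$ to be a Euclidean ball and the loss to be convex.

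The proof is in Appendix B.5. Both bounds in Theorem 1 are therefore optimal, as is the exponent of $\gamma_{u,N}$ in Theorem 2. For $r>2$, applying $\Phi$ to the example gives the matching lower bound for Hölder losses.

**Remark 3.** Strengthening the assumption to $p$-Wasserstein stability with $p<2$ does not restore the linear rate. For $M=G=1$, the Euclidean example has $p$-Wasserstein stability $\gamma$ and $\mathbb E|\mathrm{gen}|\gtrsim\gamma^{2p/(p+2)}$, however large $N$ is.

## 3 Implications for SGD

### 3.1 Non-convex Optimization with Smooth Loss

**Corollary 2.** Let $\mathcal W$ be a closed convex Euclidean set, and let the loss be $L$-smooth with gradients bounded by $G$. Run (1.1) for $T$ steps with $\eta_t=1/(L\nu t)$, $\nu\ge1$, and output the last or the averaged iterate. With probability at least $1-\delta$ over $S$,
$$\mathbb E_A|\mathrm{gen}|\lesssim M^{1/3}\left(\Big(M+\frac{G^2}L\Big)\frac{T^{1/(\nu+1)}\log(1/\delta)}N\right)^{2/3}+M\sqrt{\frac{\log(1/\delta)}N}.$$
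The generalization error of the subbagged output obeys the same bound with probability $1-\delta$ over the data and all runs.

**Remark 4.** Fix $M,G,L$ and $\delta$. The bound is then $\mathcal O(N^{-1/2})$ for all $T\le N^{(\nu+1)/4}$, which includes $T=N$ once $\nu\ge3$. For the same schedule, the bound of Yuan and Li (2022) contains the term $\sqrt{T^{1/\nu}\log T/(\nu N)}$, which exceeds $N^{-1/2}$ by a power of $T$. We do not claim that Corollary 2 is optimal for SGD itself.

### 3.2 Noisy SGD

For noisy SGD on dissipative non-convex objectives, Zhu et al. (2023) obtain time-uniform Wasserstein stability from ergodicity, since synchronous coupling need not contract. Such results take the form $\gamma_{u,N}\le c/N$, where $c$ depends on the mixing rate and may be very large. For a Lipschitz evaluation loss in $[0,1]$, inequality (1.4) gives $\sqrt{(c+1)/N}$. Theorem 1 gives
$$\mathbb E|\mathrm{gen}|\lesssim N^{-1/2}+(c/N)^{2/3},$$
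so the mixing constant disappears from the leading term.

## 4 Other Related Work

Rodríguez-Gálvez et al. (2021) use Wasserstein distances to bound the signed expected generalization error. Chu and Raginsky (2023) obtain bounds, including bounds on the absolute error, from information measures and couplings. Wasserstein stability alone does not control those information measures. The distinction between Wasserstein continuity and continuity under shared randomness also arises for graph algorithms (Kumabe and Yoshida, 2023).

Our proofs borrow several ideas. The smoothing in Lemma 2 is that of Lasry and Lions (1986). Stability bounds for gradients were developed by Lei (2023). Testing a generalization error against a slowly varying weight is related to the selection argument of Feldman and Vondrák (2018) and to the exchangeable-pair method of Chatterjee (2007).

The lifting in our lower bound is the $\mathbb Z/2$-homology cover of a graph, whose Hilbert geometry was exploited by Arzhantseva et al. (2012). It is close in spirit to the embeddings of snowflaked metrics into Wasserstein space by Andoni et al. (2018).

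## 5 Conclusions

Moving the absolute value inside the average over random bits changes the optimal dependence on Wasserstein stability from $\gamma$ to $\gamma^{2/3}$ in Euclidean space, and to $\gamma^{r/(r+1)}$ under $r$-negative type. Three questions remain. We do not know whether the power of $\log(1/\delta)$ in Theorem 2 is optimal, or whether the exponent in Remark 3 is sharp for $1<p<2$. Our lower bound also uses dimension exponential in a polynomial of $N$, and we do not know how far this can be reduced.

## A Auxiliary Lemmas

In Appendices A and B we assume $M=G=1$. The general case follows by replacing $\ell$ with $\ell/M$ and $d$ with $Gd/M$, which preserves negative type and divides $\mathsf D$ by $M$. We may take $\mathcal H$ separable. All infima and suprema over $\mathcal W$ or $\mathcal H$ below can then be restricted to countable dense sets, so they are measurable.

**Lemma 2.** Let $\rho_k=2^{-k}$. There are functions $g_k$, regular at scale $\rho_k$, such that $\ell=30\sum_{k\ge0}\rho_kg_k$.

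*Proof.* Fix $z$ and regard $f=\ell(\cdot;z)$ as a function on $X=\Phi(\mathcal W)$. For $\rho>0$, put $b=\rho^{r/2}$ and $\lambda=\rho/b^2$. Since $d\le\rho+\rho(d/\rho)^r$,
$$|f(x)-f(x')|\le\rho+\lambda\|x-x'\|^2\qquad(x,x'\in X).\tag{A.1}$$
Define, on all of $\mathcal H$,
$$u(y)=\inf_{x'\in X}\{f(x')+2\lambda\|x'-y\|^2\},\qquad f_\rho(x)=\sup_{y\in\mathcal H}\{u(y)-4\lambda\|y-x\|^2\}.$$
For $x_0\in X$ and $x\in\mathcal H$, we have
$$|f_\rho(x)-f(x_0)|\le\rho+4\lambda\|x-x_0\|^2.\tag{A.2}$$
The upper bound follows by choosing $x'=x_0$. The lower bound follows by choosing $y=x$ and applying (A.1). Both use $\|p+q\|^2\le2\|p\|^2+2\|q\|^2$.

The function $f_\rho+4\lambda\|\cdot\|^2$ is a supremum of affine functions, hence convex. Moreover,
$$f_\rho(x)-4\lambda\|x\|^2=\sup_y\big\{\big(u(y)-2\lambda\|y\|^2\big)-2\lambda\|y-2x\|^2\big\}.$$
The term in parentheses is an infimum of affine functions. The expression in braces is therefore jointly concave, and its supremum over $y$ is concave in $x$. A locally bounded function with these two properties has an $8\lambda$-Lipschitz gradient (Lasry and Lions, 1986). Taylor's formula at distance $b$ from $x_0$, together with (A.2), now gives
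$$b\|\nabla f_\rho(x_0)\|\le6\rho+4\lambda b^2=10\rho.$$

Set $g_0=f_1/30$ and $g_k=(f_{\rho_k}-f_{\rho_{k-1}})/(30\rho_k)$ for $k\ge1$. By (A.2), $|g_k|\le1$ on $X$ and the series telescopes to $f$. In the rescaled variable $x/\rho_k^{r/2}$, the gradient of $g_k$ has norm at most $(10+20)/30$ on $X$ and Lipschitz constant at most $(8+16)/30$ on $\mathcal H$. Take this gradient as $a$. ∎

The next result is used only for Theorem 2 and its application.

**Lemma 3** (Nguyen-Cung and Nguyen, 2026). Suppose $|F(S;z)|\le3$ and $|F(S;z)-F(S';z)|\le\beta$ for all $S\doteq S'$ and all $z$. For $\delta\le1/e$, with probability at least $1-\delta$,
$$\Big|\mathbb E_ZF(S;Z)-\frac1N\sum_{i}F(S;Z_i)\Big|\lesssim\beta\log(1/\delta)+\sqrt{\log(1/\delta)/N}.$$

## B Proofs for the Results in Section 2

### B.1 Proof of Lemma 1

Let $V(S,w)=\mathrm{gen}_a(S,w)$, so that $\|V\|\le2$. Define
$$m_0(S,w;z)=g(w;z)+\langle V(S,w),a(w;z)\rangle.$$
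Then $|m_0|\le3$, and replacing one entry of $S$ changes $m_0$ by at most $2/N$. By linearity,
$$\mathrm{gen}_{m_0}=\mathrm{gen}_g+\|V\|^2.$$

Given $w,w'$, write $t=\|v\|=(d(w,w')/\rho)^{r/2}$. If $d(w,w')\le h$, then $t^2\le s$, and regularity gives
$$\mathrm{gen}_g(S,w')\le\mathrm{gen}_g(S,w)+\|V(S,w)\|t+2t^2\le\mathrm{gen}_{m_0}(S,w)+3s.\tag{B.1}$$

It remains to make $m_0$ Lipschitz for the metric $d$. Between arbitrary $w$ and $w'$, the functions $g$, $a$ and $V$ change by at most $t+t^2$, $t$ and $2t$, respectively. Hence $m_0$ changes by at most $6\min\{1,t\}$. We also have
$$\min\{1,t\}\le s+d(w,w')/h.$$
This is immediate for $t\le s$. For $t>s$, it follows from $d(w,w')/h=(t^2/s)^{1/r}\ge t^{1/r}\ge\min\{1,t\}$.

Consequently, the function
$$m(S,w;z)=\inf_{w'}\{m_0(S,w';z)+6d(w,w')/h\}$$
satisfies $m_0-6s\le m\le m_0$. It takes values in $[-3,3]$ and has property (a). Since $|\mathrm{gen}_m-\mathrm{gen}_{m_0}|\le12s$, property (b) follows from (B.1). ∎

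### B.2 Proof of Theorem 1

Take $g,s,h,m$ as in Lemma 1. Let $\varphi(S,w)\in[0,1]$ be any function that is $(1/h)$-Lipschitz in $w$, and define the deterministic function
$$F(S;z)=\mathbb E_A\big[\varphi(S,A(S))\,m(S,A(S);z)\big].$$
Then
$$\mathbb E_ZF(S;Z)-\frac1N\sum_iF(S;Z_i)=\mathbb E_A\big[(\varphi\,\mathrm{gen}_m)(S,A(S))\big].\tag{B.2}$$
For a fixed sample and fixed $z$, the product $\varphi m$ is bounded by $3$ and is $(9/h)$-Lipschitz. Since $h\le1$, the function $h(\varphi m+3)/9$ belongs to $\mathcal L$.

For $S\doteq S'$, first change the sample argument of $\varphi m$, and then change the law of the output. This gives
$$|F(S;z)-F(S';z)|\le\mathbb E_A\Big[\frac2N\varphi(S,A(S))+3\big|\varphi(S,A(S))-\varphi(S',A(S))\big|\Big]+\frac9h\mathsf D(S,S').\tag{B.3}$$

**Lemma 4.** If $g$ is regular at scale $\rho$ and $s\ge N^{-1/2}$, then
$$\mathbb P\{\mathrm{gen}_g(S,A(S))\ge40s\}\le\frac{5\gamma_N}{\rho s^{1+1/r}}+e^{-Ns^2}.$$

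*Proof.* Since $\mathrm{gen}_g\le2$, we may assume $s\le1$. Choose
$$\varphi(S,w)=\sup_{w'}\ \exp\big(-Ns\,[40s-\mathrm{gen}_g(S,w')]_+\big)\,\big[1-d(w,w')/h\big]_+.$$
This function takes values in $(0,1]$ and is $(1/h)$-Lipschitz in $w$. It equals $1$ when $\mathrm{gen}_g(S,w)\ge40s$, so it suffices to bound $\mathbb E\varphi$. Here and below, functions inside expectations are evaluated at $(S,A(S))$.

*Upper estimate.* Replacing one sample point changes $\mathrm{gen}_g$ by at most $2/N$, and hence changes $\varphi$ by a factor of at most $e^{2s}$. Also $2/N+3(e^{2s}-1)\le22s$. Exchangeability gives $\mathbb EF(S;Z_i)=\mathbb EF(S^{(i)};Z_i')$. Thus (B.2) and (B.3) imply
$$\mathbb E[\varphi\,\mathrm{gen}_m]=\frac1N\sum_i\mathbb E\big[F(S;Z_i')-F(S^{(i)};Z_i')\big]\le22s\,\mathbb E\varphi+\frac{9\gamma_N}h.\tag{B.4}$$

*Lower estimate.* Only points $w'$ within distance $h$ contribute to $\varphi$. Lemma 1(b) therefore gives $\varphi\le\exp(-Ns(25s-\mathrm{gen}_m))$, that is,
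$$\mathrm{gen}_m\ge25s-\frac{\log(1/\varphi)}{Ns}.$$
For $x>0$ and real $c$, we have $x\log(1/x)\le cx+e^{-c}$. Taking $x=\varphi$ and $c=Ns^2$ yields
$$\varphi\,\mathrm{gen}_m\ge24s\varphi-\frac{e^{-Ns^2}}{Ns}.\tag{B.5}$$

Combining (B.4) and (B.5), we obtain $2s\,\mathbb E\varphi\le9\gamma_N/h+e^{-Ns^2}/(Ns)$. The claim follows because $h=\rho s^{1/r}$ and $Ns^2\ge1$. ∎

To prove the theorem, use the decomposition in Lemma 2 and set
$$\delta_k=\frac\delta{4(k+1)(k+2)},\qquad s_k=\Big(\frac{5\gamma_N}{\rho_k\delta_k}\Big)^\theta+\sqrt{\frac{\log(1/\delta_k)}N}.$$
Apply Lemma 4 to $g_k$ and $-g_k$ for every $k$. Outside an event of probability at most $4\sum_k\delta_k=\delta$,
$$|\mathrm{gen}|\lesssim\sum_k\rho_ks_k\lesssim\Big(\frac{\gamma_N}\delta\Big)^\theta\sum_k2^{-k(1-\theta)}(k+2)^{2\theta}+\sqrt{\frac{\log(1/\delta)}N}.$$
The series converges because $\theta<1$. For the same reason the quantile bound is integrable at $\delta=0$, which gives the first moment bound. ∎

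### B.3 Proof of Theorem 2

Take $g,s,h,m$ as before, and now choose
$$\varphi(S,w)=\sup_{w'}\ \min\big\{1,[\mathrm{gen}_g(S,w')]_+/s\big\}\,\big[1-d(w,w')/h\big]_+.$$
If $\varphi>0$, Lemma 1(b) gives $\mathrm{gen}_m\ge-15s$. If $\mathrm{gen}_g\ge s$, then $\varphi=1$ and $\mathrm{gen}_m\ge\mathrm{gen}_g-15s$. In all cases,
$$[\mathrm{gen}_g]_+\le\varphi\,\mathrm{gen}_m+16s.$$

Replacing one sample point changes $\varphi$ by at most $2/(Ns)$. By (B.3), $F$ satisfies the hypothesis of Lemma 3 with $\beta=8/(Ns)+9\gamma_{u,N}/h$. For $\Lambda\ge1$, identity (B.2) then shows that, with probability at least $1-e^{-\Lambda}$,
$$\mathbb E_A[\mathrm{gen}_g(S,A(S))]_+\lesssim s+\frac\Lambda{Ns}+\frac{\Lambda\gamma_{u,N}}{\rho s^{1/r}}+\sqrt{\frac\Lambda N}.$$
For $s=(\Lambda\gamma_{u,N}/\rho)^\theta+\sqrt{\Lambda/N}$, the right side is $\mathcal O(s)$. If this value of $s$ exceeds $1$, the bound $\mathcal O(s)$ holds trivially.

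Apply this to $\pm g_k$ with $\Lambda=\log(1/\delta_k)$, take a union bound, and sum with weights $30\rho_k$ as in Appendix B.2. ∎

### B.4 Proof of Corollary 1

We follow the argument of Yuan and Li (2022). By Theorem 1, each run satisfies $|R(W_k)-R_{S_k}(W_k)|\le b$ with probability at least $2/3$, where $b\lesssim\gamma_{N/K}^\theta+\sqrt{K/N}$. The runs are independent, so all of them fail with probability at most $3^{-K}\le\delta/2$.

Since $K\ge2$, each validation set has at least $N/2$ points. By Hoeffding's inequality, with probability at least $1-\delta/2$,
$$\max_k|R(W_k)-R_{S\setminus S_k}(W_k)|\le\varepsilon:=\sqrt{\log(4K/\delta)/N}.$$
On both events, the selected run has error at most $b+2\varepsilon$ relative to its own block. Relative to $S$, its error is at most $(b+2\varepsilon)/K+\varepsilon$. ∎

### B.5 Proof of Theorem 3

A constant algorithm with a fair Bernoulli loss attains the sampling term, by the standard lower bound on binomial tails. It therefore suffices to attain $\min\{1,(\gamma/\delta)^\theta\}$. Fix an integer $k\ge1$.

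**Step 1: hiding the labels under noise.** Let $n=N^2$ and let $Z=(x,y)$ be uniform on $[n]\times\{\pm1\}$. For a sample of any size, put
$$\sigma_x(S)=\operatorname{sign}\Big(\sum_{i:x_i=x}y_i\Big)\in\{-1,0,1\}.$$
Draw a uniform sign $\xi$ and an independent uniform $U\in\{-k,\dots,k\}^n$. Define
$$u=U+\xi\sigma(S),\qquad \ell_0(u;(x,y))=\frac12-\frac{y\,u_x}{2(k+1)}\in[0,1].$$
Every $u$ has population risk $1/2$. With probability at least $1/2$ the $x_i$ are distinct, and then the generalization error is
$$\frac1{2(k+1)}\Big(\xi+\frac1N\sum_iy_iU_{x_i}\Big).$$
For at least one value of $\xi$, the expression in parentheses has absolute value at least $1$. Hence
$$\mathbb P\big\{|\mathrm{gen}|\ge1/(2k+2)\big\}\ge1/4.\tag{B.6}$$

**Step 2: a coupling that rarely moves.** Adding or deleting a point either leaves $\sigma$ unchanged or changes one coordinate between $0$ and some $e\in\{\pm1\}$. Suppose $\sigma_x=0$ and $\sigma'_x=e$. Define $(\xi',U')$ as follows.

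- If $U_x\ne-\xi ek$, keep $\xi$ and replace $U_x$ by $U_x-\xi e$.
- If $U_x=-\xi ek$, keep $U$ and replace $\xi$ by $-\xi$.

The first case maps bijectively onto $\{U'_x\ne\xi'ek\}$, and the second onto its complement. Thus $(\xi',U')$ is uniform. Put $u'=U'+\xi'\sigma'$. In the first case $u'=u$. In the second, which has probability $1/(2k+1)$, we have $\|u-u'\|_\infty\le2$.

**Step 3: lifting to $\ell_r$.** Form a graph on $\{-k-1,\dots,k+1\}^n$ by joining distinct vertices at $\ell_\infty$-distance at most $2$. It is connected. Let $E$ be its edge set and fix a root $o$.

For each vertex $u$, let $\mathcal J_u$ consist of the sets $J\subseteq E$ whose set of odd-degree vertices is $\{o\}\triangle\{u\}$. These families are nonempty and disjoint, and they have two properties.

1. If $uu'$ is an edge, then $J\mapsto J\triangle\{uu'\}$ is a bijection from $\mathcal J_u$ to $\mathcal J_{u'}$.
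2. If $J\in\mathcal J_u$ and $J'\in\mathcal J_{u'}$, then $|J\triangle J'|\ge\|u-u'\|_\infty/2$. Indeed, for $u\ne u'$, these are the only odd-degree vertices of $J\triangle J'$, so that set contains a path between them.

Let $\mathcal W=\bigcup_u\mathcal J_u$, and identify $J$ with $k^{-1/r}\mathbf 1_J\in\ell_r^E$. Then $d(J,J')^r=|J\triangle J'|/k$, so $\Phi(J)=\mathbf 1_J/\sqrt k$ shows that $\mathcal W$ has $r$-negative type. Set $\ell(J;z)=\ell_0(u;z)$ for $J\in\mathcal J_u$. By property 2,
$$|\ell(J;z)-\ell(J';z)|\le\min\{1,|J\triangle J'|/k\}\le d(J,J').\tag{B.7}$$

The algorithm draws $u$ as in Step 1 and outputs a uniform element of $\mathcal J_u$. It still satisfies (B.6). By property 1, the coupling in Step 2 lifts to one that moves by $k^{-1/r}$ with probability at most $1/(2k+1)$ and otherwise does not move.

A replacement is a deletion followed by an addition. The output laws on neighboring samples are therefore within $p$-Wasserstein distance
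$$2k^{-1/r}(2k+1)^{-1/p}.$$
For $p=1$, this gives $\gamma_{u,N}\le k^{-1/\theta}$. For $r=2$, it proves Remark 3.

**Step 4: the confidence level.** Run this algorithm with probability $4\delta$, and otherwise output a fixed point. Choose $k=\lceil(4\delta/\gamma)^\theta\rceil$. Then $\gamma_{u,N}\le4\delta k^{-1/\theta}\le\gamma$. By (B.6), with probability at least $\delta$,
$$|\mathrm{gen}|\ge\frac1{2k+2}\gtrsim\min\{1,(\gamma/\delta)^\theta\}.$$

**Step 5: convex losses for $r=2$.** Choose unit vectors $e_J$ with $\langle e_J,e_{J'}\rangle=\exp(-|J\triangle J'|/k)$. They are tensor products, over $E$, of two planar unit vectors with inner product $e^{-1/k}$. On the unit ball, define
$$\tilde\ell(w;z)=\Big[\max_{J\in\mathcal W}\big\{\ell(J;z)-2(1-\langle w,e_J\rangle)\big\}\Big]_+.$$
This loss is convex, $2$-Lipschitz and $[0,1]$-valued. Since $2(1-e^{-t})\ge\min\{1,t\}$ for $t\ge0$, inequality (B.7) gives $\tilde\ell(e_J;z)=\ell(J;z)$. Also $\|e_J-e_{J'}\|\le\sqrt2\,d(J,J')$.

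Outputting $e_J$ in place of $J$ thus preserves the generalization error and increases the stability bound by a factor of at most $2\sqrt2$. Rescaling the ball and adjusting $k$ by a constant factor completes the proof. ∎

## C Proofs for the Results in Section 3

*Proof of Corollary 2.* We use the stability argument of Hardt et al. (2016). Run SGD on $S\doteq S'$ with the same indices, and let $t_0=\lceil T^{1/(\nu+1)}\rceil$. The differing point is sampled during the first $t_0$ steps with probability at most $t_0/N$.

Conditionally on this not happening, $\Delta_t=\mathbb E\|w_t-w'_t\|$ vanishes for $t\le t_0$. Afterwards it satisfies
$$\Delta_t\le e^{L\eta_t}\Delta_{t-1}+2G\eta_t/N.$$
Therefore, for all $t\le T$,
$$\Delta_t\le\frac{2G}{L\nu N}\sum_{\tau=t_0+1}^t\frac1\tau\Big(\frac t\tau\Big)^{1/\nu}\le\frac{2G}{LN}\Big(\frac T{t_0}\Big)^{1/\nu}.$$
By convexity, the same bound holds for the averaged iterates. Hence
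$$\gamma_{u,N}\le\frac{Mt_0}N+\frac{2G^2}{LN}\Big(\frac T{t_0}\Big)^{1/\nu}\le2\Big(M+\frac{G^2}L\Big)\frac{T^{1/(\nu+1)}}N.$$
Theorem 2 with $r=2$ gives the first claim. Applying the same stability bound at sample size $N/K$ in Corollary 1 gives the second. ∎
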